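# Minimax Entropic Risk of First-Order Methods and the Rate–Risk Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest entropic risk of suboptimality that any first-order method can guarantee on smooth strongly convex problems, for sub-Gaussian gradient noise of large effective dimension. When the noise dominates, the answer is exact for every number of iterations $N$ and every risk parameter $\theta$. It is given by an explicit recursion, which also yields an optimal method. When the initial error must also be forgotten at a linear rate $\rho$, we find the limit of the normalized minimax risk. It is finite exactly when $\theta/(2\mu N)+\log\rho/\log\rho_*<1$, where $\rho_*=1-\sqrt{\mu/L}$, and we give its value as the Legendre transform of an explicit integral. The minimax value at risk, conditional value at risk and entropic value at risk have a common limit, which we also compute. The lower bounds cover all adaptive and randomized methods. For i.i.d. isotropic Gaussian noise the threshold is the same, and the value is determined within a factor of four.

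## 1 Introduction

A first-order method with noisy gradients returns a random point. Its quality depends on how quickly the initialization is forgotten, and on how likely the final suboptimality is to be large. Expected suboptimality says little about the second question.

Can and Gürbüzbalaban [1] proposed to measure it by the entropic risk and the entropic value at risk (EV@R). They studied generalized momentum methods (GMM) with constant parameters, found a trade-off between convergence rate and risk, and tuned the parameters accordingly. Their analysis concerns one family of methods, and beyond quadratics it gives only upper bounds. This leaves two questions. (i) What is the least risk that *any* method can guarantee with $N$ noisy gradients? (ii) Must a faster rate cost risk, and if so, how much?

Our first contribution answers (i) when the noise dominates. A recursion produces stepsizes and a number $\Phi$. No method can guarantee entropic risk below $\Phi$ in high dimension (Proposition 2). Gradient descent with these stepsizes attains $\Phi$ whenever they are at most $1/L$ (Proposition 1). This gives the exact minimax risk for each $N$ and $\theta$ (Theorem 1).

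Our second contribution answers (ii). Let $\sigma^2d$ be the total noise variance, and put
$$t=\frac{\theta}{2\mu N},\qquad s=1-\frac{\log\rho}{\log\rho_*}.$$
If the initial distance may be as large as $\rho^{-N}$, the minimax entropic risk is
$$(1+o(1))\,\frac{\sigma^2d}{\mu sN}\,\Psi_\kappa(t/s)\qquad\text{for }t<s,$$
with an explicit function $\Psi_\kappa$. For $t\ge s$ it is not $O(\sigma^2d/N)$ (Theorem 2). Thus the trade-off observed in [1] constrains every method. Corollary 1 gives the corresponding sharp high-probability bound.

These lower bounds use Gaussian noise whose covariance depends on the past. Our third contribution is that the threshold $t<s$ remains exact for the i.i.d. isotropic noise of [1] (Theorem 3).

### 1.1 Other Related Work

Trade-offs between rate and noise sensitivity within fixed families of momentum methods are studied in [3, 4]. Risk-sensitive and large-deviation bounds for GMM appear in [5]. Multistage accelerated methods achieve the optimal expected error up to constants, including a constant in the exponent of the rate [6, 7]. Without noise, the optimal rate is $\rho_*$ [8, 9].

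The closest work is by Grimmer and Shen [10]. For smooth convex objectives and large enough noise, they find the stepsizes that minimize the worst-case *expected* error of stochastic gradient descent. Related exact analyses are [11, 12]. These results compare stepsize schedules with one another, whereas ours compare all methods, at every risk level.

Several of our tools have precedents. A sequence of Moreau envelopes, and a hard function with one Huber term per noise vector, both appear in [10]. The moving comparison point behind the envelopes comes from Zamani and Glineur [13]. Van Parys [14] finds the optimal failure exponent for nonsmooth convex problems using noise that masks the gradient. Our lower bound masks only part of the gradient, in amounts set by the recursion. It also uses a chain of linear pieces in the spirit of [9], and random rotations as in [15].

**Notations and Preliminaries.** The class $\mathcal S_\mu^L$ consists of the $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^n$, for any $n$, that have a minimizer $x_*$. We assume $0\le\mu<L$ and write
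$$\kappa=L/\mu,\qquad p=1-\mu/L,\qquad \bar\mu=\mu/p,\qquad \rho_*=1-\sqrt{\mu/L}.$$
The Moreau envelope of $F$ is $F_S(x)=\min_q\{F(q)+\|x-q\|^2/(2S)\}$. By conjugate duality, $f$ is $L$-smooth and $\mu$-strongly convex exactly when $f=F_{1/L}$ for a closed, proper, $\bar\mu$-strongly convex $F$. The two functions have the same minimizers and minimum value. The point attaining $F_{1/L}(x)$ is $q=x-\nabla f(x)/L$, and $\nabla f(x)\in\partial F(q)$.

**Organization.** Section 2 defines the model. Section 3 treats a fixed number of iterations, Section 4 the rate–risk frontier, and Section 5 isotropic noise. Proofs are in the appendices.

## 2 Preliminaries and Background

### 2.1 First-order methods with noisy gradients

A *method* starts from $x_0$, queries points $y_1,\dots,y_N$, receives the replies $\nabla f(y_k)+w_k$, and outputs $x_N$. Each query and the output may be any measurable function of the earlier replies and of a random seed. The method may know all numerical parameters of the problem.

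**Assumption 1.** The noise is adapted to a filtration $(\mathcal F_k)$, and the seed is $\mathcal F_0$-measurable. There are $\mathcal F_{k-1}$-measurable matrices $0\preceq\Sigma_k\preceq\sigma^2I$ with $\operatorname{tr}\Sigma_k\le\sigma^2d$ such that
$$\mathbb E\big[e^{\langle a,w_k\rangle}\mid\mathcal F_{k-1}\big]\le e^{a^\top\Sigma_ka/2}\qquad\text{for all }a\in\mathbb R^n.$$

The integer $d$ is the effective dimension of the noise. The main model of [1] is the following special case.

**Assumption 2.** We have $n=d$, and the $w_k$ are i.i.d. $\mathcal N(0,\sigma^2I_d)$, independent of the seed.

### 2.2 Entropic risk and minimax risk

Let $Z=f(x_N)-f(x_*)$. With the normalization of [1], the entropic risk and EV@R are
$$\mathbf r(\theta)=\frac{2\sigma^2}{\theta}\log\mathbb E\,e^{\theta Z/(2\sigma^2)},\qquad
\mathrm{EV@R}_{1-\zeta}=\inf_{\theta>0}\Big\{\mathbf r(\theta)+\frac{2\sigma^2}{\theta}\log\frac1\zeta\Big\}.$$
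We set $\mathbf r(0)=\mathbb EZ$. The function $\mathbf r$ is nondecreasing. The value at risk is $\mathrm{V@R}_{1-\zeta}=\inf\{a:\mathbb P(Z>a)\le\zeta\}$, and the conditional value at risk satisfies $\mathrm{V@R}\le\mathrm{CV@R}\le\mathrm{EV@R}$ [2].

For any of these risk measures $\mathsf R$, the *minimax risk* is
$$\mathcal M_{N,d}(\mathsf R,D)=\inf_{\text{methods}}\ \sup\ \mathsf R .$$
The supremum is over all $n$, all $f\in\mathcal S_\mu^L$ with $\|x_0-x_*\|\le D$, and all noise satisfying Assumption 1.

## 3 Main results for a fixed number of iterations

Fix $\theta\ge0$, an integer $K\ge1$, and the total variance $v>0$, so that $\sigma^2=v/d$. Put $\vartheta=\theta/2$.

The following recursion runs backward from $S_K=1/L$ and a number $\Gamma_K>0$. Write $R_k=p+\mu S_k$. For $k=K-1,\dots,0$, let $\alpha_k>0$ solve
$$\Gamma_{k+1}=\frac{v\alpha_k(T_k+p\alpha_k)}{S_{k+1}T_k(R_{k+1}-\vartheta\alpha_k)},\qquad T_k:=S_{k+1}-\vartheta\alpha_k^2, \tag{1}$$
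in the range where $T_k>0$ and $\vartheta\alpha_k<R_{k+1}$. The right side increases from $0$ to $\infty$ on this range, so there is exactly one root. If $\mu\alpha_k<1$, set
$$S_k=\frac{T_k+p\alpha_k(2-\mu\alpha_k)}{(1-\mu\alpha_k)^2},\qquad
G_k=\Gamma_{k+1}-\frac{v\alpha_k^2}{S_{k+1}T_k},\qquad
\Gamma_k=(1-\mu\alpha_k)^2G_k. \tag{2}$$
If the recursion reaches $k=0$, we call the result a *schedule of radius* $D=S_0\sqrt{\Gamma_0}$. To a schedule we attach four numbers:
$$C=\frac v\theta\sum_{k<K}\log\frac{S_{k+1}}{T_k},\qquad \Phi=\frac{D^2}{2S_0}+C,$$
$$X=\frac{D^2}{2S_0}+\frac12\sum_{k<K}\alpha_k^2\Big(\vartheta G_k+\frac v{T_k}\Big),\qquad h=\frac{\vartheta(X-\Phi)}{v}.$$
For $\theta=0$ we use $C=\frac v2\sum_k\alpha_k^2/S_{k+1}$, so that $X=\Phi$ and $h=0$.

**Lemma 3.1.** For every $D>0$ there is a schedule of radius $D$. Every such schedule satisfies $\alpha_k\le LD^2/v$ for all $k$.

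The next result bounds the risk of the last iterate in every dimension.

**Proposition 1.** Suppose a schedule has $\alpha_k\le1/L$ for all $k$. Under Assumption 1, the iteration $x_{k+1}=x_k-\alpha_k(\nabla f(x_k)+w_{k+1})$ satisfies, after $K$ steps,
$$\mathbf r(\theta)\le\frac{\|x_0-x_*\|^2}{2S_0}+C\qquad\text{for every }f\in\mathcal S_\mu^L .$$

The lower bound says that an error close to $X$ occurs with probability more than $e^{-hd}$, whatever the method. It also shows that $J$ extra queries do not help if the initial distance is enlarged accordingly.

**Proposition 2.** Take a schedule of radius $D$ with $K$ steps, an integer $J\ge0$, and $0<\varrho<\rho_*$. If $J\ge1$, assume $\mu\rho_*S_0\ge1$. Let $\varepsilon>0$ and let $d$ be sufficiently large. For every method with $J+K$ queries, there are $f\in\mathcal S_\mu^L$ with $\|x_0-x_*\|\le D\varrho^{-J}$ and conditionally Gaussian noise satisfying Assumption 1 such that
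$$\mathbb P\{Z\ge(1-\varepsilon)X\}>
\begin{cases}e^{-hd},&\theta>0,\\ 1-\varepsilon,&\theta=0.\end{cases} \tag{3}$$

The two bounds match.

**Theorem 1.** Take a schedule of radius $D$ with $K=N$ and $\max_k\alpha_k\le1/L$. The stepsize condition holds, in particular, whenever $v\ge L^2D^2$. Then
$$\sup_d\mathcal M_{N,d}(\mathbf r(\theta),D)=\lim_{d\to\infty}\mathcal M_{N,d}(\mathbf r(\theta),D)=\Phi .$$
If $\theta>0$ and $\zeta=e^{-hd}$, the minimax $\mathrm{V@R}_{1-\zeta}$, $\mathrm{CV@R}_{1-\zeta}$ and $\mathrm{EV@R}_{1-\zeta}$ are at most $X$, and all three tend to $X$ as $d\to\infty$.

*Proof.* Proposition 1 gives $\mathbf r(\theta)\le\Phi$, and hence $\mathrm{EV@R}_{1-\zeta}\le\Phi+2vh/\theta=X$. For $\theta>0$, Proposition 2 with $J=0$ gives $\mathrm{V@R}_{1-\zeta}\ge(1-\varepsilon)X$ and
$$\mathbf r(\theta)\ge(1-\varepsilon)X-2vh/\theta=\Phi-\varepsilon X. \tag{4}$$
For $\theta=0$ it gives $\mathbf r(0)\ge(1-\varepsilon)^2\Phi$. ∎

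**Example 1 (Convex objectives).** For $\mu=\theta=0$, the numbers $z_k=\Gamma_k/v$ satisfy $z_{k+1}=z_k+z_k^2$, and we recover the stepsizes of [10]. That paper proves them optimal among stepsize schedules when they are at most $3/(2L)$. Proposition 2 shows that they are then optimal among all first-order methods.

## 4 Main results on the trade-off between rate and risk

From now on $\mu>0$. To demand the rate $\rho\in(0,1]$, we let the initial distance be as large as $\rho^{-N}$ in units of the noise. For $t\ge0$, define the normalized minimax risk
$$\mathcal R_N(\rho,t)=\sup_d\ \frac{\mu N}{\sigma^2d}\ \mathcal M_{N,d}\Big(\mathbf r(2t\mu N),\ \rho^{-N}\frac{\sigma\sqrt d}{\mu}\Big). \tag{5}$$
By scaling, it depends on $\mu,L,\sigma$ only through $\kappa$. For $0\le t<1$, let
$$\Psi_\kappa(t)=\frac14\max_{\lambda>0}\left\{\int_0^1\sqrt{t^2\lambda^2+\frac{4\lambda}{z(1-pz)}}\,dz-(2-t)\lambda\right\}. \tag{6}$$

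**Theorem 2.** Fix $\kappa>1$, $\rho\in(0,1]$ and $t\ge0$, and let $s=1-\log\rho/\log\rho_*$. Then
$$\lim_{N\to\infty}\mathcal R_N(\rho,t)=
\begin{cases}\dfrac1s\,\Psi_\kappa\!\Big(\dfrac ts\Big),&t<s,\\[2mm]+\infty,&t\ge s.\end{cases}$$

The limit is approached by a two-stage method. The first stage spends about $(1-s)N$ queries on the triple momentum method [8], with restarts and with growing batches near its end. The second stage runs a schedule from Section 3. Neither stage needs to know $\sigma$, $d$ or the initial distance.

The same function governs the tail probabilities.

**Corollary 1.** Let $s>0$, $\bar h>0$ and $\zeta=e^{-\bar hd}$. Replace $\mathbf r$ in (5) by $\mathrm{V@R}_{1-\zeta}$, $\mathrm{CV@R}_{1-\zeta}$ or $\mathrm{EV@R}_{1-\zeta}$. In each case the limit as $N\to\infty$ is
$$\frac1s\min_{0<t<1}\Big\{\Psi_\kappa(t)+\frac{\bar h}{t}\Big\}.$$

To interpret (6), let $\Psi_1$ denote the same expression with $p=0$.

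**Lemma 4.1.** For $0<t<1$,
$$\Psi_1(t)=-\frac{\log(1-t)}{2t},\qquad
\Psi_1(t)\le\Psi_\kappa(t)\le\min\Big\{4\Psi_1(t),\ \Psi_1(t)+\frac{\log\kappa}{2t}\Big\}.$$

Thus $\Psi_1$ is the normalized entropic risk of a chi-square variable, which is what averaging Gaussian samples gives on the quadratic $\frac\mu2\|x-x_*\|^2$.

## 5 Extension to isotropic Gaussian noise

Let $\mathcal R_N^{\rm iso}$ be defined as in (5), with Assumption 2 in place of Assumption 1.

**Theorem 3.** In the setting of Theorem 2, if $t\ge s$ then $\mathcal R_N^{\rm iso}(\rho,t)\to\infty$. If $t<s$, then
$$\frac1s\Psi_1\Big(\frac ts\Big)\le\liminf_{N\to\infty}\mathcal R_N^{\rm iso}(\rho,t)\le\limsup_{N\to\infty}\mathcal R_N^{\rm iso}(\rho,t)\le\frac1s\Psi_\kappa\Big(\frac ts\Big).$$

By Lemma 4.1, the two bounds differ by a factor of at most four for all $\kappa$, $\rho$ and $t$. Their ratio tends to one as $t\uparrow s$.

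## 6 Conclusion

We found the exact minimax entropic risk when the noise dominates, and the asymptotic rate–risk frontier over all first-order methods. The upper bounds hold in every dimension. The lower bounds take the dimension large for each $N$, and the frontier is a limit at fixed $\kappa$. We have not determined the exact finite-$N$ value when the schedule has long steps, or the exact constant for isotropic noise.

## A Proofs of Section 3

### A.1 Proof of Lemma 3.1

By (2), $T_k=S_k-\alpha_k(2-\mu\alpha_k)R_k$. Hence
$$R_{k+1}=(1-\mu\alpha_k)^2R_k+\mu\vartheta\alpha_k^2. \tag{7}$$
Substituting (1) into the definition of $G_k$, and then using (7), gives
$$G_k=\frac{v\alpha_k(1-\mu\alpha_k)}{T_k(R_{k+1}-\vartheta\alpha_k)}>0,\qquad
\big((1-\mu\alpha_k)R_k-\vartheta\alpha_k\big)G_k=\frac{v\alpha_k}{T_k}. \tag{8}$$
By backward induction it follows that
$$S_k-\alpha_kR_k=S_{k+1}+\frac{v\alpha_k^2}{T_kG_k}>S_{k+1}\ge\frac1L. \tag{9}$$

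Put $D_k^2=S_k^2\Gamma_k$. By (2) and (9),
$$D_{k+1}^2=G_kS_{k+1}(S_k-\alpha_kR_k)\le G_k(1-\mu\alpha_k)^2S_k^2=D_k^2 .$$
Equation (1) now gives $D^2\ge D_{k+1}^2\ge v\alpha_kS_{k+1}/R_{k+1}\ge v\alpha_k/L$. This is the stepsize bound.

The set of $\Gamma_K$ for which the recursion reaches $k=0$ is open and contains a maximal interval $(0,\bar\Gamma)$. On this interval $D$ is continuous, and $D\to0$ as $\Gamma_K\to0$.

Suppose $D$ were bounded there. Then $\bar\Gamma<\infty$, since $\Gamma_K=L^2D_K^2$. Also, (2) and (8) give
$$D_k^2\ge\frac{v\alpha_k(T_k+p\alpha_k)^2}{T_kR_{k+1}(1-\mu\alpha_k)}\ge\frac{4vp\alpha_k^2}{R_{k+1}(1-\mu\alpha_k)}.$$
By backward induction, each $1-\mu\alpha_k$ stays away from zero and each $S_k$ stays bounded. The recursion is then defined at $\bar\Gamma$, contradicting maximality. So $D$ takes every positive value. ∎

### A.2 Proof of Proposition 1

Write $f=F_{1/L}$. We first treat an exact gradient step.

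**Lemma A.1.** Let $0<\alpha\le1/L$, $S>0$, $R=p+\mu S$, and $T=S-\alpha(2-\mu\alpha)R>0$. If $S-\alpha R\ge1/L$, then $F_T(x-\alpha\nabla f(x))\le F_S(x)$ for all $x$.

*Proof.* Put $Q=S-1/L$, $e=\alpha/(1-\mu\alpha)$ and $\tau=e/Q$. Since $R=1+\mu Q$ and $Q\ge\alpha R$, we have $0<\tau\le1$.

Let $u=\nabla f(x)$ and $q=x-u/L$. Let $\bar q$ attain $F_S(x)$, and put $\Delta=q-\bar q$. Strong convexity along the segment, together with $u\in\partial F(q)$, gives
$$F(\bar q+\tau\Delta)\le F(\bar q)+\tau\langle u,\Delta\rangle-\tfrac12\bar\mu\tau(2-\tau)\|\Delta\|^2 .$$
Use $\bar q+\tau\Delta$ as a trial point for $F_T(x-\alpha u)$. Then $2F_S(x)-2F_T(x-\alpha u)$ is at least
$$\frac{\|\Delta+u/L\|^2}{S}-\frac{\|(1-\tau)\Delta+(1/L-\alpha)u\|^2}{T}-2\tau\langle u,\Delta\rangle+\bar\mu\tau(2-\tau)\|\Delta\|^2 .$$

The $2\times2$ matrix of this form in $(\Delta,u)$ annihilates $(pQ,R)$. Indeed, at that point the two linear expressions equal $S$ and $(1+\mu e)T$, so the two rows give
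$$1-(1-\tau)(1+\mu e)-\tau-\mu e+(2-\tau)\mu e=0,\qquad
\tfrac1L-(\tfrac1L-\alpha)(1+\mu e)-pe=0 .$$
The form is therefore a multiple of $\|u-R\Delta/(pQ)\|^2$. The multiple is the coefficient of $\|u\|^2$, which has the sign of
$$T-(1-\alpha L)^2S=\alpha(L-\mu)\big[(2-\alpha L)Q-\alpha R\big]\ge0 .\qquad∎$$

Let $x^+=x_k-\alpha_k\nabla f(x_k)$, and let $q$ attain $F_{T_k}(x^+)$. Then
$$F_{S_{k+1}}(x_{k+1})\le F(q)+\frac{\|x^+-q-\alpha_kw_{k+1}\|^2}{2S_{k+1}}. \tag{10}$$
For $\theta>0$, apply Lemma D.1 with $c=\vartheta\alpha_k^2/S_{k+1}$. Then apply Lemma A.1, whose hypothesis holds by (9). This yields
$$\mathbb E\big[e^{\vartheta F_{S_{k+1}}(x_{k+1})/\sigma^2}\mid\mathcal F_k\big]
\le\Big(\frac{S_{k+1}}{T_k}\Big)^{d/2}e^{\vartheta F_{T_k}(x^+)/\sigma^2}
\le\Big(\frac{S_{k+1}}{T_k}\Big)^{d/2}e^{\vartheta F_{S_k}(x_k)/\sigma^2}.$$
We iterate, using $F_{S_K}=f$ and $F_{S_0}(x_0)\le f(x_*)+\|x_0-x_*\|^2/(2S_0)$, to obtain
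$$\mathbb E\big[e^{\vartheta Z/\sigma^2}\mid\mathcal F_0\big]\le\exp\Big\{\frac{\vartheta}{\sigma^2}\Big(\frac{\|x_0-x_*\|^2}{2S_0}+C\Big)\Big\}. \tag{11}$$
For $\theta=0$, take expectations in (10) instead. Assumption 1 makes the noise conditionally centered, with second moment at most $v$. ∎

### A.3 Proof of Proposition 2

Take $x_0=0$. It suffices to prove (3) with the level $X-\varepsilon$ when $\sigma^2d=(1+2\varepsilon)^2v$. Rescaling space by $1+2\varepsilon$ and renaming $\varepsilon$ then gives the statement.

We will construct a vector orthogonal to everything the method learns, and use it in a duality bound on the final error.

**Step 1: identities.** Define
$$\pi_k=\prod_{j<k}(1-\mu\alpha_j),\qquad c_0=\sqrt{\Gamma_0},\qquad c_{k+1}=\sqrt{\frac{v\alpha_k^2}{S_{k+1}T_k}},\qquad b_i=\pi_ic_i,$$
$$v_k=\frac{vS_{k+1}}{T_k},\qquad m_k=\vartheta\alpha_k\sqrt{G_k}.$$
By (2), $\sum_{i\le k}b_i^2=\pi_k^2\Gamma_k$. We claim that
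$$M_k:=\mu Db_0+p\sum_{i\le k}b_ic_i=\pi_kR_k\Gamma_k. \tag{12}$$
This holds for $k=0$ because $D=S_0c_0$. By (7) and (8), the right side has increments
$$\pi_{k+1}\big[R_{k+1}(G_k+c_{k+1}^2)-(1-\mu\alpha_k)R_kG_k\big]=\pi_{k+1}c_{k+1}^2(R_{k+1}-\mu S_{k+1})=p\,b_{k+1}c_{k+1},$$
which proves the claim. Another use of (8) gives, for $k<K$,
$$M_k=b_{k+1}\sqrt{v_k}+m_k\,\pi_k\sqrt{\Gamma_k}. \tag{13}$$
With $I(a)=\frac12(a-1-\log a)$, the definition of $h$ becomes
$$h=\sum_{k<K}\Big[\frac{m_k^2}{2v}+I\Big(\frac{v_k}v\Big)\Big]. \tag{14}$$
Finally,
$$\frac{Db_0}{\pi_K}-\frac{\Gamma_K}{2L}-\sum_{i=0}^K\frac{(b_i/\pi_K-c_i)^2}{2\bar\mu}=X, \tag{15}$$
where the sum is omitted if $\mu=0$.

To check (15) for $\mu>0$, use (12) and $R_K=1$ to write its left side as $(R_K\Gamma_K-p\sum_ic_i^2)/(2\mu)$. This telescopes to $X$, because $R_0\Gamma_0-pc_0^2=\mu D^2/S_0$ and
$$R_{k+1}\Gamma_{k+1}-R_k\Gamma_k-pc_{k+1}^2=\mu\alpha_k^2(\vartheta G_k+v/T_k).$$
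For $\mu=0$, the left side is $S_0\Gamma_0-S_K\Gamma_K/2$. This also telescopes to $X$, since (8) gives $S_k\Gamma_k-S_{k+1}\Gamma_{k+1}=\alpha_k^2(\vartheta G_k+v/T_k)$.

**Step 2: the function.** Consider the orthogonal sum
$$\mathcal E=\operatorname{span}(e_1,\dots,e_J)\oplus E_0\oplus\dots\oplus E_K .$$
Here $e_0,\dots,e_J$ are orthonormal, $E_0=\operatorname{span}(e_0)$, and $\dim E_i=d-1\ge2$ for $i\ge1$. Let $P_i$ be the projector onto $E_i$. Put
$$r_j=D^2\varrho^{2(j-J)},\qquad \xi_j=\sqrt{r_{j-1}-r_j},\qquad a_j=De_0+\sum_{j<l\le J}\xi_le_l,$$
so that $\|a_j\|^2=r_j$. For $1\le j\le J$, let $g_j=\bar\mu\big(a_j-(\sqrt\kappa-1)\xi_je_j\big)$. For a small $\delta>0$, define
$$H(z)=\max\Big\{\langle g_1,z\rangle,\dots,\langle g_J,z\rangle,\ \sum_{i=0}^Kc_i(\|P_iz\|-\delta)_+\Big\}.$$

Let $U:\mathcal E\to\mathbb R^n$ be a uniformly random linear isometry, and let $x_*=Ua_0$. Set
$$F(q)=\frac{\bar\mu}2\|q-x_*\|^2+H\big(U^\top(q-x_*)\big)\qquad\text{if }\|q\|\le\|x_*\|,$$
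and $F(q)=+\infty$ otherwise. Then $f=F_{1/L}$ belongs to $\mathcal S_\mu^L$. It attains its minimum $0$ at $x_*$, and $\|x_*\|=D\varrho^{-J}$.

**Step 3: a truncated run, and the noise.** We first answer each query using a smaller function in place of $H$.

- At query $j\le J$, keep only the first $j$ linear pieces.
- At query $J+k+1$, where $0\le k<K$, keep all linear pieces and the terms $i\le k$ of the sum.

Let $q$ attain the envelope of the truncated $F$ at the query $y$. The optimality condition, with a multiplier for the ball, gives
$$q=\tau(Ly-U\gamma),\qquad 0<\tau\le\frac1{L+\bar\mu}=\frac pL, \tag{16}$$
where $\gamma+\bar\mu a_0$ is a subgradient of the truncated $H$. We choose $(\tau,\gamma)$ as a measurable function of $U^\top y$ and $\|y\|$. With noise $U\omega$, the reply is
$$L(y-q)+U\omega=L(1-L\tau)y+Uo,\qquad o:=L\tau\gamma+\omega .$$

For the first $J$ queries take $\omega=0$. Since
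$$g_l-\bar\mu a_0=-\bar\mu\Big(\sum_{1\le i<l}\xi_ie_i+\sqrt\kappa\,\xi_le_l\Big), \tag{17}$$
query $j\le J$ produces $o\in\operatorname{span}(e_1,\dots,e_j)$.

For the remaining queries, start from $B_0=-b_0e_0$. At query $J+k+1$, draw
$$\omega\sim\mathcal N\big(0,\ \sigma^2(B_kB_k^\top/\|B_k\|^2+P_{k+1})\big).$$
The covariance is $\sigma^2$ times a projector of rank $d$, so Assumption 1 holds.

Then set $B_{k+1}=B_k+\Delta$, where $\Delta\in E_{k+1}$ has norm $b_{k+1}$. Choose $\Delta$ so that $\langle B_{k+1},o\rangle=0$ whenever this is possible. Because $\dim E_{k+1}\ge2$, it is possible on the event
$$\mathcal G_k=\Big\{\|P_{k+1}\omega\|\ge(1+\varepsilon)\sqrt{v_k},\quad |\langle B_k,o\rangle|\le(1+\varepsilon)b_{k+1}\sqrt{v_k}\Big\}.$$
This $o$ has no component in $E_i$ for $i>k+1$. Hence, on $\bigcap_k\mathcal G_k$, the vector $B_K$ is orthogonal to all the vectors $o$. In every case $\|P_iB_k\|=b_i$ for $i\le k$, and $\|B_k\|=\pi_k\sqrt{\Gamma_k}$.

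**Step 4: the probability of $\mathcal G_k$.** At query $J+k+1$, the vector $\gamma$ is a convex combination of the vectors (17) and of a vector $-\bar\mu a_0+\sum_{i\le k}c_iu_i$, with $u_i\in E_i$ and $\|u_i\|\le1$. The vectors (17) are orthogonal to $B_k$. Therefore $|\langle B_k,L\tau\gamma\rangle|\le M_k$, wherever the method queries.

Given the past, $Y=\langle B_k,\omega\rangle/\|B_k\|$ is $\mathcal N(0,\sigma^2)$ and independent of $P_{k+1}\omega$. By (13), there is a number $m$ with $|m|\le m_k$ such that the second condition of $\mathcal G_k$ holds whenever
$$|Y-m|\le\ell:=\varepsilon b_{k+1}\sqrt{v_k}/\|B_k\| .$$
As $d\to\infty$, the probability of this is at least
$$e^{-m_k^2/(2\sigma^2)}\,\mathbb P(|Y|\le\ell)\ge(1-o(1))\,e^{-dm_k^2/(2v)} .$$

The first condition asks that $\chi^2_{d-1}/d$ exceed a fixed number strictly below $v_k/v$. If $\theta=0$, then $v_k=v$ and its probability tends to one. If $\theta>0$, Cramér's theorem shows that its probability, multiplied by $e^{dI(v_k/v)}$, tends to infinity.

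So the conditional probabilities of the events $\mathcal G_k$ have deterministic lower bounds. By (14), their product $\mathsf p$ satisfies $\mathsf pe^{hd}\to\infty$ if $\theta>0$, and $\mathsf p\to1$ if $\theta=0$.

Let $\mathbb Q$ be the law of the truncated run in which each of these $\omega$ is drawn conditionally on $\mathcal G_k$. Then $\mathbb P\ge\mathsf p\,\mathbb Q$. Lemma D.2 applies under $\mathbb Q$. For any $\eta>0$, taking $n$ large makes the following event have $\mathbb Q$-probability as close to one as we wish:
$$\operatorname{dist}\big(U^\top y_j,\operatorname{span}(o_1,\dots,o_{j-1})\big)\le\eta\|y_j\|\qquad(1\le j\le J+K+1). \tag{18}$$
Here $y_{J+K+1}$ denotes the output.

**Step 5: on (18), the truncated run is the true run.** Drive both runs with the same seed and the same noise. The truncated $F$ is at most $F$. So the two replies agree if the two functions agree at the point $q$ of (16).

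Let $z=U^\top(q-x_*)=U^\top(L\tau y)-\tau\gamma-a_0$. The ball constraint and (16) bound $\|L\tau y\|$ by a constant independent of $y$, $d$ and $n$. Thus $U^\top(L\tau y)$ is within $O(\eta)$ of the span of the earlier vectors $o$.

At query $J+k+1$, this gives $\|P_iz\|=O(\eta)<\delta$ for $i>k$. The omitted terms therefore vanish.

For query $j\le J$, put $A=\sqrt\kappa(\rho_*-\varrho^2)$. Then $A>\rho_*$, and $(\sqrt\kappa-1)\xi_l^2-r_l=Ar_{l-1}$. Up to $O(\eta)$, the part of $z$ orthogonal to $e_1,\dots,e_j$ is $-a_j$. By (17) and $\tau\bar\mu\le1/\kappa$, we also have $\langle e_j,z\rangle\le-\xi_j+\xi_j/\sqrt\kappa+O(\eta)$. Hence
$$\langle g_j,z\rangle\ge\bar\mu(Ar_{j-1}-\rho_*\xi_j^2)-O(\eta)=\bar\mu Ar_j+\bar\mu(A-\rho_*)\xi_j^2-O(\eta).$$
Up to $O(\eta)$, each omitted linear piece $l>j$ equals $\bar\mu Ar_{l-1}\le\bar\mu Ar_j$. Likewise, the omitted sum is at most
$$c_0D=D^2/S_0\le\mu\rho_*r_J\le\bar\mu Ar_j .$$
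For small $\eta$, piece $j$ therefore exceeds everything omitted. By induction, the two runs coincide.

**Step 6: the final error.** Work on (18) and $\bigcap_k\mathcal G_k$. Let $x$ be the output and $B=B_K/\pi_K$.

Since $f(x)\ge\frac L2(\|x\|-\|x_*\|)_+^2$, we have $f(x)\ge X$ unless $\|x\|$ is below a constant. In the latter case $\langle UB,x\rangle=O(\eta)$. Fenchel's inequality gives
$$f(x)\ge\langle UB,x-x_*\rangle-\frac{\|B\|^2}{2L}-\sup_q\big\{\langle UB,q-x_*\rangle-F(q)\big\}.$$
With $z=U^\top(q-x_*)$, we have
$$F(q)\ge\sum_{i=0}^K\Big[\frac{\bar\mu}2\|P_iz\|^2+c_i(\|P_iz\|-\delta)\Big].$$
So the supremum is at most $\delta\sum_ic_i$ plus the sum in (15). If $\mu=0$, then $\|P_iB\|=c_i$ and that sum is absent.

Also $\langle UB,-x_*\rangle=Db_0/\pi_K$ and $\|B\|^2=\Gamma_K$. Identity (15) yields
$$f(x)\ge X-\delta\sum_ic_i-O(\eta)\ge X-\varepsilon,$$
once $\delta$ and then $\eta$ are small.

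By Step 4, the required probability bound holds on average over $U$. It therefore holds for some fixed $U$. ∎

## B Proofs of Section 4

By scaling, take $\mu=1$ and $v=\sigma^2d=1$. Then $1/L=1-p$ and $\vartheta=tN$.

### B.1 The limit of the recursion

In this subsection we allow any $p\in[0,1)$. Write $R=p+S$, and define
$$\gamma_\lambda(S)=\frac{t\lambda+\sqrt{t^2\lambda^2+4\lambda R^2/S}}{2R^2},\qquad
\mathcal A(\lambda)=\int_{1-p}^\infty\gamma_\lambda(S)\,dS .$$
The substitution $z=1/R$ gives
$$\mathcal A(\lambda)=\frac{t\lambda}2+\frac12\int_0^1\sqrt{t^2\lambda^2+\frac{4\lambda}{z(1-pz)}}\,dz .$$
This function is smooth, $\mathcal A''<0$, and $\mathcal A'$ decreases from $\infty$ to $t$. For $s>t$, let $\lambda_s$ solve $\mathcal A'(\lambda_s)=s$. Rescaling $\lambda$ by $s^2$ shows that
$$\Psi(t,s):=\frac12\max_{\lambda>0}\{\mathcal A(\lambda)-s\lambda\}=\frac1s\Psi_\kappa(t/s). \tag{19}$$
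This function is continuous on $0\le t<s$ and smooth on $0<t<s$, with $\partial_s\Psi=-\lambda_s/2$.

**Lemma B.1.** Let $s>t$ and $0<\lambda<\lambda_s$. Start the recursion from $\Gamma_K=\gamma_\lambda(1-p)/N$, where $K/N\to s$. For large $N$ it gives a schedule with $\max_k\alpha_k=O(1/N)$ and $D^2=O(1/N)$. Moreover, there are finite numbers $S^\lambda$ and $C^\lambda$ such that
$$S_0\to S^\lambda,\qquad NC\to C^\lambda,\qquad N\Big(X-\frac{D^2}{2S_0}\Big)\to\frac{s\lambda}2,\qquad h\to t\Big(\frac{s\lambda}2-C^\lambda\Big).$$
As $\lambda\uparrow\lambda_s$, we have $S^\lambda\to\infty$ and $C^\lambda\to\Psi(t,s)$.

*Proof.* Write $(S,\gamma)=(S_{k+1},N\Gamma_{k+1})$ and $a=\gamma SR/(1+t\gamma S)$. Uniformly on compact subsets of $(0,\infty)^2$, equation (1) has the root $\alpha_k=a/N+O(N^{-2})$. Equation (2) then gives
$$S_k=S+\frac{a(2R-ta)}N+O(N^{-2}),\qquad
N\Gamma_k=\gamma-\frac{2a\gamma+a^2/S^2}N+O(N^{-2}).$$
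This is an Euler scheme for the system $S'=\partial_\gamma\Lambda$, $\gamma'=-\partial_S\Lambda$, where
$$\Lambda(S,\gamma)=\max_a\Big\{\gamma a(2R-ta)-\frac{a^2}S\Big\}=\frac{\gamma^2SR^2}{1+t\gamma S}.$$

The system conserves $\Lambda$, and the level set $\Lambda=\lambda$ is the curve $\gamma=\gamma_\lambda(S)$. Along this curve $S'=1/\partial_\lambda\gamma_\lambda(S)$. Starting from $S=1-p$, the solution therefore reaches infinity at time $\mathcal A'(\lambda)>s$. On $[0,s]$ it stays in a compact set, so the scheme converges uniformly. The endpoint $S^\lambda$ satisfies
$$\int_{1-p}^{S^\lambda}\partial_\lambda\gamma_\lambda(S)\,dS=s .$$

Along the solution, $a^2/S=\gamma S'-\lambda$ and $a^2(t\gamma+1/S)=\lambda$. The sums defining $C$ and $X$ are Riemann sums. They give the stated limits, with
$$C^\lambda=\frac12\Big(\int_{1-p}^{S^\lambda}\gamma_\lambda(S)\,dS-s\lambda\Big).$$
Since $\mathcal A'(\lambda_s)=s$, the endpoint equation forces $S^\lambda\to\infty$ as $\lambda\uparrow\lambda_s$. Dominated convergence then gives $C^\lambda\to\Psi(t,s)$. ∎

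### B.2 Proof of Lemma 4.1

For $p=0$, substitute $t\sqrt\lambda=2\sinh\phi$ in (6). Evaluating the integral gives
$$\Psi_1(t)=\max_{\phi>0}\Big\{\frac{\phi+\sinh\phi\cosh\phi}t-\frac{(2-t)\sinh^2\phi}{t^2}\Big\}.$$
The maximum is attained at $\tanh\phi=t/(2-t)$. It equals $\phi/t=-\log(1-t)/(2t)$.

The inequality $\Psi_1\le\Psi_\kappa$ is clear from (6). For the upper bounds, let $g(c)=\sqrt{t^2\lambda^2+4\lambda c}-t\lambda$. This function is increasing and subadditive, and $g(c)\le2c/t$. Also,
$$\frac1{z(1-pz)}=\frac1z+\frac p{1-pz}.$$
The last term has integral $\log\kappa$, which gives $\Psi_\kappa\le\Psi_1+(\log\kappa)/(2t)$.

The same term is at most $1/(1-z)$. Hence (19), with $p=0$ and $s=(1+t)/2$, gives
$$\Psi_\kappa(t)\le\frac12\max_{\lambda>0}\Big\{\int_0^1g(1/z)\,dz-(1-t)\lambda\Big\}=\frac1t\log\frac{1+t}{1-t}\le4\Psi_1(t).\qquad∎$$

### B.3 Proof of Theorem 2

**Lower bound.** First let $t<s<1$. Fix $s'\in(s,1)$, and choose $\varrho<\rho_*$ with $\varrho^{1-s'}\ge\rho$. Take $K=\lceil s'N\rceil$ and $J=N-K$.

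Use the schedule of Lemma B.1, with $\lambda$ so close to $\lambda_{s'}$ that $\rho_*S^\lambda>1$. For large $N$, Proposition 2 applies and $D\varrho^{-J}\le\rho^{-N}$. Arguing as in (4), and letting $\varepsilon\to0$, we get $\mathcal R_N\ge N\Phi\ge NC$. Now let $N\to\infty$, then $\lambda\uparrow\lambda_{s'}$, then $s'\downarrow s$. This gives $\liminf_N\mathcal R_N\ge\Psi(t,s)$. If $s=1$, use $s'=1$ and $J=0$.

For $t\ge s>0$, use monotonicity in $t$: by Lemma 4.1, $\Psi(t',s)\to\infty$ as $t'\uparrow s$. For $s\le0$, also use monotonicity in $\rho$, since $\Psi(0,s')\to\infty$ as $s'\downarrow0$.

**Upper bound.** By monotonicity and continuity, we may assume $0<t<s$.

We use the following consequence of [8, Theorem 1]. Started at $x$ with zero momentum, $\ell$ exact steps of the triple momentum method return a point within $c_\kappa\rho_*^\ell\|x-x_*\|$ of $x_*$. The constant $c_\kappa$ depends only on $\kappa$.

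The method has fixed coefficients and $\nabla f$ is Lipschitz. So gradient errors change this output by at most a constant, depending on $\ell$ and $\kappa$, times the sum of their norms.

Fix $t<s'<s''<s$ and $\varrho\in(\rho_*,1)$ with $\varrho^{1-s''}<\rho$. Choose $\ell\ge1$ with $c_\kappa\rho_*^\ell\le\varrho^\ell$, and put
$$\beta=\varrho^{\ell/2},\qquad \varepsilon_0=(s''-s')(1-\beta)/\ell,\qquad m=\lfloor(1-s'')N/\ell\rfloor .$$
Run $m$ blocks of $\ell$ steps, labelled $j=m-1,\dots,0$, each restarted from the previous output. In block $j$, estimate each gradient by averaging $n_j=\lceil\varepsilon_0N\beta^j\rceil$ replies. This uses at most $(1-s')N$ queries.

Let $\bar w_{j,i}$ be the averaged errors. Unroll the blocks and apply Cauchy–Schwarz. The final point $x$ satisfies
$$\|x-x_*\|^2\le2\beta^{4m}\|x_0-x_*\|^2+c'\sum_{j<m}\sum_{i=1}^\ell\beta^{2j}\|\bar w_{j,i}\|^2 ,$$
where $c'$ depends only on $\kappa$, $\ell$ and $\beta$. The first term is exponentially small in $N$.

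From $x$, run the schedule of Lemma B.1 with $K=\lfloor s'N\rfloor$ and $\lambda<\lambda_{s'}$. Its steps are at most $1/L$ for large $N$. Apply (11), and then apply Lemma D.1 to the batches in reverse order. The coefficient for a batch in block $j$ is
$$c^{(j)}=\frac{\vartheta c'\beta^{2j}}{S_0n_j}\le\frac{tc'\beta^j}{\varepsilon_0S_0}.$$
It is at most $1/2$ when $\lambda$ is close to $\lambda_{s'}$ and $N$ is large. Since $-\log(1-c)\le2c$ on $[0,1/2]$, we obtain, uniformly in $d$ and in the instance,
$$N\,\mathbf r(2tN)\le NC+\frac{\ell c'}{\varepsilon_0(1-\beta)S_0}+o(1).$$
Let $N\to\infty$, then $\lambda\uparrow\lambda_{s'}$, then $s'\uparrow s$. The right side tends to $\Psi(t,s)$. ∎

### B.4 Proof of Corollary 1

By Theorem 2 and the definition of EV@R, the upper limit is at most $\min_{0<t<s}\{\Psi(t,s)+\bar h/t\}$. By (19), this is the stated value.

For the lower bound, fix $0<h'<\bar h$ and choose $s'$ as in the lower bound of Theorem 2. The function $t\mapsto\Psi(t,s')+h'/t$ diverges at both ends of $(0,s')$. At a minimizer $t$, therefore, $h'=t^2\partial_t\Psi$. Since $\Psi$ is homogeneous of degree $-1$ and $\partial_s\Psi=-\lambda_s/2$, this says that
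$$h'=t\Big(\frac{s'\lambda_{s'}}2-\Psi(t,s')\Big).$$
For $\lambda$ close to $\lambda_{s'}$ and $N$ large, the schedule of Lemma B.1 thus has $h<\bar h$. Proposition 2 gives $\mathrm{V@R}_{1-\zeta}\ge(1-\varepsilon)X$. So the normalized lower limit is at least
$$s'\lambda_{s'}/2=\Psi(t,s')+h'/t .$$
This minimum is proportional to $1/s'$, and it is concave, hence continuous, in $h'>0$. Let $h'\uparrow\bar h$ and $s'\to s$. ∎

## C Proofs of Section 5

The upper bound in Theorem 3 follows from Theorem 2. For the lower bound, we prove Proposition 2 under Assumption 2, for schedules computed with $p=0$ and $S_K=1/\mu$. The argument of Appendix B.3 then applies with $\Psi_1$ in place of $\Psi_\kappa$.

We make three changes in Appendix A.3.

**The function.** Keep the true $L$, $\bar\mu$ and the linear pieces in Step 2, but replace the sum in $H$ by $0$. Take $\dim E_i=2$ for $i\ge1$, and $n=d$. Now $f$ depends only on $Ue_0,\dots,Ue_J$. The bound in Step 4 becomes $|\langle B_k,L\tau\gamma\rangle|\le\mu Db_0$, which is $M_k$ for such a schedule.

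**The noise.** Give exact gradients at the first $J$ queries. This only strengthens the method, which can add Gaussian noise from its own seed.

At query $J+k+1$, let $\omega$ be the sum of two independent vectors:

- an $\mathcal N(0,\sigma^2I)$ vector in $\operatorname{span}(e_1,\dots,e_J)\oplus E_0\oplus\dots\oplus E_k$;
- $\sigma\chi_{d-J-1-2k}$ times a fixed unit vector of $E_{k+1}$.

Given the restriction of $U$ to the first of these subspaces, the image of that unit vector is uniform on the sphere of the orthogonal complement. Hence the vectors $U\omega$ are i.i.d. $\mathcal N(0,\sigma^2I_d)$ and independent of $f$.

Step 4 is unchanged, except that the chi-square variable has $d-O(1)$ degrees of freedom. Since $\dim\mathcal E=J+1+2K$ is fixed, Lemma D.2 gives (18) as $d\to\infty$. Step 5 holds as before.

**The final error.** In Step 6, strong convexity gives
$$f(x)\ge\langle UB,x-x_*\rangle-\frac{\|B\|^2}{2\mu}=\frac{Db_0}{\pi_K}-\frac{\Gamma_K}{2\mu}-O(\eta).$$
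By (12) and the telescoping identity after (15), both with $p=0$, the right side is $\Gamma_K/(2\mu)-O(\eta)=X-O(\eta)$.

Finally, fix $Ue_0,\dots,Ue_J$ so that the conditional probability of a large error is at least its average. ∎

## D Proofs of Supplementary Results

Both lemmas use standard arguments; see [16] and [15], respectively.

**Lemma D.1.** Under Assumption 1, let $0\le c<1$ and let $m$ be $\mathcal F_k$-measurable. Then
$$\mathbb E\big[e^{c\|m+w_{k+1}\|^2/(2\sigma^2)}\mid\mathcal F_k\big]\le(1-c)^{-d/2}\exp\frac{c\|m\|^2}{2\sigma^2(1-c)}.$$
If $\bar w$ is the average of $w_{k+1},\dots,w_{k+b}$, then $\mathbb E[e^{cb\|\bar w\|^2/(2\sigma^2)}\mid\mathcal F_k]\le(1-c)^{-d/2}$.

*Proof.* Write $e^{\|z\|^2/2}=\mathbb E_ge^{\langle g,z\rangle}$, where $g$ is an independent standard Gaussian vector. Apply Assumption 1 and integrate over $g$. With $V=I-c\Sigma_{k+1}/\sigma^2$, the result is the bound
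$$(\det V)^{-1/2}\exp\big(c\,m^\top V^{-1}m/(2\sigma^2)\big).$$
The first claim follows from $V\succeq(1-c)I$ and from $1-cx\ge(1-c)^x$ for $x\in[0,1]$.

For the second claim, apply the first to the partial sums of the noise, from last to first. The reciprocal coefficient starts at $b/c$ and falls by one each time. The prefactors telescope to $(1-c)^{-d/2}$. ∎

**Lemma D.2.** Let $U:\mathbb R^m\to\mathbb R^n$ be a uniformly random linear isometry, independent of a seed, with $n>2N$. For $j\le N+1$, let $y_j$ be a function of the seed and the earlier records. The record of round $j\le N$ consists, in order, of:

- the vector $U^\top y_j$;
- random data, including a vector $o_j\in\mathbb R^m$, drawn from a law determined by the seed and the information recorded so far;
- the vector $Uo_j$.

Then for $0<\eta<1$, with probability at least $1-2(N+1)m/(\eta^2(n-2N))$,
$$\operatorname{dist}\big(U^\top y_j,\operatorname{span}(o_1,\dots,o_{j-1})\big)\le\eta\|y_j\|\qquad\text{for all }j\le N+1 .$$

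*Proof.* Let $W_j=\operatorname{span}\{y_i,Uo_i:i<j\}$. Given the seed and the first $j-1$ records, the law of $U$ is invariant under $U\mapsto OU$ for every orthogonal $O$ fixing $W_j$ pointwise.

This follows by induction. If $O$ also fixes $y_j$, it changes neither $U^\top y_j$ nor the law of the random data. Conditioning on the value of $Uo_j$ then preserves invariance under those $O$ that fix this value.

Let $z_j$ be the unit vector along the component of $y_j$ orthogonal to $W_j$, or zero if that component vanishes. By invariance, $\|U^\top z\|^2$ has the same conditional mean for all unit vectors $z\perp W_j$. Summing over an orthonormal basis of $W_j^\perp$ gives
$$\mathbb E\|U^\top z_j\|^2\le m/(n-2N).$$
By Markov's inequality, $\sum_j\|U^\top z_j\|^2\le\eta^2/2$ with the stated probability.

The nonzero $z_j$ are orthonormal. By induction, $y_j=Uo+z$ with $o\in\operatorname{span}(o_1,\dots,o_{j-1})$ and $z\in\operatorname{span}(z_1,\dots,z_j)$. On the event above, $\|U^\top z\|^2\le\eta^2\|z\|^2/2$. Consequently
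$$\|y_j\|^2\ge\|(I-UU^\top)z\|^2\ge\|z\|^2/2 ,$$
and so $\|U^\top y_j-o\|=\|U^\top z\|\le\eta\|y_j\|$. ∎
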